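# The Euclidean Dimension of a Random Preference Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean dimension of a preference profile is the least $d$ for which its $I$ individuals and $A$ alternatives can be placed in $\mathbb R^d$ so that everyone ranks the alternatives by distance. Thorburn, Polukarov and Ventre asked what proportion of profiles fit in a given dimension, and gave a bound that is informative only for $d=O(\log(AI)/\log\log(AI))$. We show that, as $I$ and $A$ grow, almost all profiles have dimension $(1-o(1))\min\{I,A\}$. When $I/A$ stays away from $1$ we also find the second-order term. For $I=o(A)$, the typical dimension is $I-(1+o(1))I\ln A/A+O(1)$. For $I=A^\gamma$ with $1<\gamma<2$, it is $A-(x+o(1))\ln A$, where $x\in(0,1)$ solves $x-x\ln x=2-\gamma$. The worst-case dimension $A-1$ becomes typical at $A^{2+o(1)}$ individuals.

## 1 Introduction

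Anyone who models preferences by vector embeddings must choose a dimension. In the Euclidean model, individuals and alternatives are points of $\mathbb R^d$, and each individual ranks the alternatives from nearest to farthest. Bogomolnaia and Laslier [4] showed that $\min\{I,A-1\}$ dimensions always suffice for $I$ individuals and $A$ alternatives, and that this is optimal to within one in the worst case.

Thorburn, Polukarov and Ventre [19] asked how common the profiles needing many dimensions are. They bounded from below the probability that a uniformly random profile contains a *circulant pathology*: $k$ individuals who rank $k$ alternatives in the $k$ cyclic shifts of one order. This pattern rules out dimension $k-2$. However, its expected number of occurrences is at most $(AI/k!)^k$, so it typically certifies a dimension of only $O(\log(AI)/\log\log(AI))$.

We locate the typical dimension by asking three questions.

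1. How many profiles can a Euclidean model of given dimension represent?
2. How many dimensions can be saved when individuals are fewer than alternatives?
3. How many can be saved when they are more numerous?

**Contributions.** Our first result is an explicit upper bound on the proportion of representable profiles. It places no restriction on the embedding. We match it with two constructions and a further bound for very large populations. As $A\to\infty$, a uniformly random profile has the following dimension with probability tending to one.

| Number of individuals | Euclidean dimension |
|---|---|
| $I=o(A)$ | $I-(1+o(1))\,I\ln A/A+O(1)$ |
| $I/A\to\rho\in(0,\infty)$, $\rho\ne1$ | $\min\{I,A\}-\Theta(\ln A)$ |
| $I/A\to\infty$, $I=A^{\gamma+o(1)}$, $1\le\gamma\le2$ | $A-(x_\gamma+o(1))\ln A$ |
| $I\ge10A^2\ln A$ | $A-1$ |
| any $I$ | at least $\min\{I,A\}-5A^{2/3}(\ln A)^{1/3}$ |

Here $x_\gamma\in[0,1]$ solves $x-x\ln x=2-\gamma$. We do not determine the order of the saving when $I/A\to1$.

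**Related Work.** Peters [16] showed that recognising $d$-Euclidean profiles is hard, and Bulteau and Chen [5] studied small profiles in the plane. Up to an additive one, Euclidean dimension equals the *monotone rank* of a matrix. Lienkaemper [13] gave combinatorial lower bounds for monotone rank, including explicit $n\times n$ examples where it is at least $\sqrt n-1$. For the neighbouring problem of embedding triplet comparisons, see the dimension lower bounds in [2, 6].

The standard tool for random instances is Warren's theorem [20], used as in Alon, Frankl and Rödl [1]. It loses a constant factor for every parameter of the embedding. For $I=A=n$ it gives dimension about $n/2$, or $n-O(n/\sqrt{\ln n})$ once redundant parameters are removed. We know of no earlier determination of the second-order terms above.

Our counting argument combines two known ingredients. One is the enumeration of critical points of the distance to low-rank matrices [7, 15], with multilinear Bézout bounds as in [9]. The other is the cycle lemma of fluctuation theory [18]. Both constructions use the chamber counts of Kabluchko, Vysotsky and Zaporozhets [12].

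**Outline.** Section 2 fixes notation and states the published results we use. Section 3 answers the three questions, and Section 4 discusses the consequences.

## 2 Preliminaries

A *preference* is a strict order on $[A]=\{1,\dots,A\}$. A *profile* $\Pi$ is a list of $I$ preferences $>_1,\dots,>_I$. Random preferences and profiles are uniform. We write $\ell=\ln A$, and "w.h.p." means with probability tending to one as $A\to\infty$.

**Definition 1.** A profile is *$d$-Euclidean* if there are $x^a,w^i\in\mathbb R^d$ such that $a>_ib$ exactly when $\|x^a-w^i\|<\|x^b-w^i\|$. The least such $d$ is $\dim\Pi$.

**Definition 2.** Let $E$ be the space of $I\times A$ real matrices with zero row sums, with the Frobenius inner product. Let $C_\Pi$ be the open cone of $X\in E$ such that $X_{ia}>X_{ib}$ whenever $a>_ib$. The *monotone rank* $\operatorname{mr}\Pi$ is the least rank of a matrix in $C_\Pi$.

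Subtracting row means does not increase rank, so the condition on row sums is only a normalisation.

**Lemma 1.** $\operatorname{mr}\Pi-1\le\dim\Pi\le\operatorname{mr}\Pi\le\min\{I,A-1\}$.

*Proof.* A model in $\mathbb R^d$ gives the correctly ordered matrix $2\langle w^i,x^a\rangle-\|x^a\|^2$, of rank at most $d+1$. Conversely, write a rank-$r$ matrix in $C_\Pi$ as $\langle v^i,x^a\rangle$ with vectors in $\mathbb R^r$, and take $w^i=tv^i$ for large $t$. The last inequality holds for every matrix in $E$. ∎

Let $\mathrm{cyc}_n$ be the number of cycles of a random permutation of $[n]$. It is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Put $h(x)=1-x+x\ln x$, which decreases from $1$ to $0$ on $[0,1]$. Note that $h(x_\gamma)=\gamma-1$. For fixed $x\in(0,1)$ and $k=x\ell+O(1)$, the asymptotics of Stirling numbers [11] give

$$\mathbf P(\mathrm{cyc}_A\le k)=A^{-h(x)+o(1)}.\tag{1}$$

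We use five more facts.

**Fact 1 (cycle lemma [18]).** A real sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. If the sum is zero and no nonempty proper subset sums to zero, this shift is unique.

**Fact 2 (multihomogeneous Bézout bound [14]).** Split the unknowns of a square polynomial system into groups of sizes $n_1,\dots,n_g$. Suppose equation $e$ has degree at most $d_{ej}$ in group $j$. Then the number of nonsingular solutions is at most the coefficient of $\prod_jt_j^{n_j}$ in $\prod_e\sum_jd_{ej}t_j$.

**Fact 3 ([12, Section 3 and Theorem 2.1]).**

(a) Let a linear hyperplane arrangement in $\mathbb R^n$ have characteristic polynomial $\sum_j(-1)^{n-j}a_jt^j$. It has $\sum_ja_j$ chambers, and a generic subspace of codimension $c<n$ misses $2(a_{c-1}+a_{c-3}+\cdots)$ of them.

(b) Let $S_1,\dots,S_A=0$ be the partial sums of exchangeable vectors in $\mathbb R^k$, where $k<A$. Suppose any $k$ of $S_1,\dots,S_{A-1}$ are almost surely linearly independent. Then they fail to positively span $\mathbb R^k$ with probability at most $2\mathbf P(\mathrm{cyc}_A\le k)$.

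Taking limits of generic subspaces in (a) shows that *every* subspace of codimension at most $c$ contains a nonzero point of all but at most $2\sum_{j\le c}a_j$ closed chambers.

**Fact 4 (Good and Tideman [8]).** For any $A$ alternatives placed in $\mathbb R^d$, the proportion of preferences induced by some ideal point is at most $\mathbf P(\mathrm{cyc}_A\ge A-d)$.

**Fact 5 (nets).** Let sets $R_\theta$ of preferences be indexed by $\theta\in\Theta\subseteq\mathbb R^v$, each containing a proportion at least $q$ of all preferences. Suppose that membership of each preference in $R_\theta$ is determined by the signs of $M$ polynomials in $\theta$ of degree at most $\Delta$. If $qn\ge8$, the probability that some $R_\theta$ avoids $n$ independent random preferences is at most $2(50nM\Delta)^v2^{-qn/2}$.

This is the double-sampling bound of [3], combined with the bound on sign patterns in [17, 20].

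## 3 Three Questions

### 3.1 How many profiles are Euclidean?

Put $s=\min\{I,A-1\}$ and $p=\max\{I,A-1\}$. Fix $1\le r<s$ and let $k=s-r$. By Lemma 1, the following theorem with $r=d+1$ bounds the proportion of $d$-Euclidean profiles.

**Theorem 1 (upper bound on the proportion of representable profiles).** For all $z,\lambda>0$,

$$\mathbf P(\operatorname{mr}\Pi\le r)\le A^{I(z+\lambda)}\Big(\frac{1+z}{\lambda}\Big)^{pk}\Big(\frac{1+\lambda}{z}\Big)^{rk}.\tag{2}$$

For all $z>0$ and $\lambda\ge1$,

$$\mathbf P(\operatorname{mr}\Pi\le r)\le A^{I(\lambda(1+z)-1)}\,(2/z)^{rk}\,(1+z)^{pk}\,\lambda^{-k(p-r)}.\tag{3}$$

The idea is to translate the set of low-rank matrices generically and charge each representable profile to a point of least norm in its closed cone. This point has ties in its rows. The optimality conditions limit the number of ways to break the ties, and Fact 2 limits the number of points.

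*Proof.* Let $V_j\subset E$ be the manifold of matrices of rank $j$, and let $T_P$ be its tangent space at $P$. The set $V=V_0\cup\dots\cup V_r$ is closed. The normal bundle

$$\mathcal N=\{(P,W):P\in V_r,\ W\perp T_P\}$$

is a manifold of dimension $\dim E$.

A *flat* $L$ is specified by one partition of $[A]$ for each individual. It is the subspace of matrices in $E$ whose $i$th row is constant on each block of the $i$th partition. Define

$$w(L)=\prod_{\text{blocks }B}(|B|-1)!,\qquad \Phi_L:\mathcal N\to E,\quad\Phi_L(P,W)=P-\operatorname{proj}_LW,$$

where the product runs over all $I$ partitions.

**Step 1: a generic translation.** Choose $G\in E\setminus V$ such that the following hold for every flat $L$.

- **(G1)** If $P\in V$ and $P-G\in L$, then $T_P+L=E$.
- **(G2)** $G$ is a regular value of $\Phi_L$.
- **(G3)** If $\Phi_L(P,W)=G$, then $\langle W,v\rangle\ne0$ for each of the following matrices $v$. Take a block $B$ of the $i$th partition and $\varnothing\ne S\subsetneq B$. Let $v$ have $i$th row $\mathbf 1_S-\frac{|S|}{|B|}\mathbf 1_B$ and all other rows zero.

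Almost every $G$ works. For (G1), apply Sard's theorem to the subtraction maps $V_j\times L\to E$. For (G2), apply it to $\Phi_L$.

For (G3), use orthonormal coordinates, transposing if necessary, to identify $E$ with the $p\times s$ matrices. A matrix $v\ne0$ lies in $T_P$ exactly when it maps $\ker P$ into $\operatorname{im}P$. This fails for almost every $P\in V_r$: a generic kernel contains a vector not killed by $v$, and a generic image misses the resulting nonzero vector. So $\langle W,v\rangle=0$ defines a null subset of $\mathcal N$, and its image under $\Phi_L$ is null.

**Step 2: charging profiles to critical points.** Suppose $X^*\in C_\Pi$ has rank at most $r$. For large $t$ we have $tX^*-G\in C_\Pi$. Hence the closed set $\overline{C_\Pi}\cap(V-G)$ is nonempty. Let $X$ be a point of least norm in it, and put $P=X+G\in V_j$. Since $G\notin V$, we have $X\neq0$. Let $L$ be the flat whose blocks are the sets of tied entries in the rows of $X$.

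The active constraints at $X$ are $X_{ia}\ge X_{ib}$, where $a,b$ lie in one block and are consecutive in $>_i$. These linear forms are independent and have common kernel $L$. By (G1), they remain independent on $T_P$. The Karush–Kuhn–Tucker conditions on $V_j$ therefore give

$$X=W+M,\qquad W\perp T_P,\qquad M=\sum\mu_{iab}(e_{ia}-e_{ib}),\quad\mu_{iab}\ge0,\tag{4}$$

where the sum is over active constraints. As $M\perp L$, we have $\operatorname{proj}_LW=X$. In particular, $W\neq0$.

We claim that $j=r$. Otherwise, choose a rank-one $R\in E$ with $\langle W,R\rangle\ne0$. By (G1) and the implicit function theorem, there is a smooth curve $X(t)\in L$ with $X(0)=X$ and $X(t)+G-tR\in V_j$. For small $|t|$, it stays in $\overline{C_\Pi}\cap(V-G)$. Since $X'(0)-R\in T_P$,

$$\langle X,X'(0)\rangle=\langle W,X'(0)\rangle=\langle W,R\rangle\ne0,$$

which contradicts minimality. Thus $(P,W)\in\Phi_L^{-1}(G)$, and we charge $\Pi$ to $(L,P,W)$.

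This triple determines $X$ and $M$, and $X$ determines how each individual orders the blocks. Within a block $B$, the entries of $M$ sum to zero. By (4), their partial sums in the order $>_i$ are nonnegative. Their sum over a nonempty $S\subsetneq B$ is $\langle M,v\rangle=-\langle W,v\rangle$, which is nonzero by (G3). Fact 1 leaves only $(|B|-1)!$ possible orders of $B$. Consequently,

$$\#\{\Pi:\operatorname{mr}\Pi\le r\}\le\sum_Lw(L)\,|\Phi_L^{-1}(G)|.\tag{5}$$

**Step 3: counting critical points.** Fix $L$, put $N=\dim L$, and take any finite subset of $\Phi_L^{-1}(G)$. Regard its matrices as $p\times s$. After an orthogonal change of column coordinates, each $P$ in this subset has linearly independent first $r$ columns, which we denote by $P_1$.

The kernel of $P$ is spanned by the columns of $Y(Z)=\binom{Z}{\mathrm{Id}_k}$ for a unique $r\times k$ matrix $Z$. The normal vectors at $P$ are $W=\Lambda Y(Z)^\top$, where $\Lambda$ is $p\times k$ and $P_1^\top\Lambda=0$. Our points therefore give distinct solutions of

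$$(X+G)Y(Z)=0,\qquad(X+G)_1^\top\Lambda=0,\qquad X=\operatorname{proj}_L\big(\Lambda Y(Z)^\top\big).\tag{6}$$

These are $pk+rk+N$ equations in equally many unknowns, namely $X\in L$, $Z$ and $\Lambda$.

The solutions are nonsingular. Indeed, the equations $PY(Z)=0$ and $P_1^\top\Lambda=0$ have independent differentials, as one sees by varying the last $k$ columns of $P$ and then $\Lambda$. Their solution manifold maps locally diffeomorphically onto $\mathcal N$. A nonzero kernel vector of the Jacobian of (6) would thus give a nonzero kernel vector of $d\Phi_L$, contrary to (G2).

Apply Fact 2 with the three groups $X,Z,\Lambda$. It bounds $|\Phi_L^{-1}(G)|$ by the coefficient of $x^Nz^{rk}\lambda^{pk}$ in $(x+z)^{pk}(x+\lambda)^{rk}(x+z+\lambda)^N$. All coefficients are nonnegative, so evaluating at $x=1$ gives

$$|\Phi_L^{-1}(G)|\le\Big(\frac{1+z}{\lambda}\Big)^{pk}\Big(\frac{1+\lambda}{z}\Big)^{rk}(1+z+\lambda)^N.\tag{7}$$

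With the two groups $(X,\Lambda)$ and $Z$, Fact 2 instead gives the bound $2^{rk}\binom{pk+N}{rk}$. Moreover, (G1) shows that the fibre is empty unless $N\ge\operatorname{codim}V_r=k(p-r)$. For $\lambda\ge1$, it follows that

$$|\Phi_L^{-1}(G)|\le(2/z)^{rk}(1+z)^{pk+N}\lambda^{N-k(p-r)}.\tag{8}$$

**Step 4: summing over flats.** The product $\prod_B(|B|-1)!$ for one partition counts the permutations whose cycles form that partition. Hence, for $t\ge1$,

$$\frac1{(A!)^I}\sum_Lw(L)t^{\dim L}=\big(\mathbf E\,t^{\mathrm{cyc}_A-1}\big)^I=\prod_{j=2}^A\Big(1+\frac{t-1}j\Big)^I\le A^{I(t-1)}.$$

Substituting (7) or (8) into (5) now gives (2) or (3), respectively. ∎

**Corollary 1.**

(a) If $k(p-r)^2\ge27Ip\ell$, then $\mathbf P(\operatorname{mr}\Pi\le r)\le e^{-k(p-r)/8}$.

(b) For any $I=I(A)$, w.h.p. $\dim\Pi\ge\min\{I,A\}-5A^{2/3}\ell^{1/3}$.

(c) If $I/A\to\rho\in(0,\infty)$ with $\rho\ne1$, then w.h.p. $\dim\Pi\ge\min\{I,A\}-O(\ell)$.

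(d) If $s=o(p)$ and $\varepsilon>0$ is fixed, then w.h.p. $s-\operatorname{mr}\Pi<(1+\varepsilon)I\ell/p$.

*Proof.* (a) Put $\lambda=ez$ in (2). The logarithm of the bound is at most

$$(1+e)zI\ell+(1+1/e)pk/z-k(p-r).$$

For the best $z$, this is at most $4.52\sqrt{Ipk\ell}-k(p-r)\le-k(p-r)/8$.

For the remaining parts we choose $k$ and use Lemma 1. If the chosen $k$ is at least $s$, there is nothing to prove.

(b) Take $k=\lceil(108A^2\ell)^{1/3}\rceil$ in (a). The hypothesis follows from $p-r\ge k$ if $I\le2A$, and from $p-r\ge I/2$ otherwise.

(c) Here $p-r=\Omega(p)$, so a large constant multiple of $\ell$ serves as $k$ in (a).

(d) Take $k=\lceil(1+\varepsilon)I\ell/p\rceil$, $z=s/p$ and $\lambda=1+\varepsilon$ in (3). The logarithm of the bound is at most

$$pk\Big(\frac\varepsilon{1+\varepsilon}-\ln(1+\varepsilon)+o(1)\Big)\to-\infty.\qquad∎$$

Parts (b) and (d) show that w.h.p. $\dim\Pi=(1-o(1))\min\{I,A\}$ whenever $I,A\to\infty$. We next ask whether the small savings allowed by (c) and (d) can be achieved.

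### 3.2 How much can a small population save?

To save one dimension, we need a linear dependence among the rows of some matrix in $C_\Pi$. By Corollary 1(d), this takes at least $(1-o(1))A/\ell$ individuals. We show that this threshold is sharp.

**Lemma 2.** Fix $0<\varepsilon<1$, and let $\Pi$ be a random profile of $\lceil(1+\varepsilon)A/\ell\rceil$ individuals. With probability $1-e^{-\Omega(A/\ell)}$, the rows of some matrix in $C_\Pi$ add up to the zero vector.

*Proof.* Work in $\mathbb R^A$ modulo constants. A *prefix vector* is the indicator of an individual's top $j$ alternatives, for some $j$. It suffices to show that the prefix vectors positively span this space. They then have a dependence with all coefficients positive, and grouping its terms by individual gives the required rows.

We use most individuals to positively span a subspace of small codimension, and the rest to finish. Put

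$$J=\lfloor(1+\varepsilon/2)A/\ell\rfloor,\qquad m=\lfloor A/\ell^5\rfloor,\qquad\nu=\lfloor\varepsilon A/4\rfloor,\qquad D=\lceil A/\ell^3\rceil.$$

Generate the first $J$ preferences by choosing independent uniform *levels* $\xi_{ia}\in[m]$, ranking by increasing level, and breaking ties at random.

Let $F$ be the space of tuples $f=(f_1,\dots,f_J)$ of functions $[m]\to\mathbb R$, each with sum zero. Define

$$\Psi f=\Big(\sum_if_i(\xi_{ia})\Big)_{a\in[A]}\quad\text{modulo constants}.$$

The tuples of non-increasing functions form a simplicial cone $\mathcal C$. Its generators are centred step functions in a single component, and $\Psi$ maps them to prefix vectors, possibly zero. For a set $\mathcal S$ of generators, let $F_{\mathcal S}$ be its span. By the *rank* and *nullity* of $\mathcal S$ we mean those of $\Psi$ on $F_{\mathcal S}$.

**Step 1: with probability $1-e^{-\Omega(A)}$, the cone $\mathcal C\cap\ker\Psi$ has dimension greater than $\nu$.** Permuting an individual's level labels preserves the distribution of $\xi$. We may therefore fix $\Psi$ and replace $\mathcal C$ by a uniformly random closed chamber of the arrangement $\{f_i(j)=f_i(j')\}$. This arrangement has characteristic polynomial $\prod_{j=1}^{m-1}(t-j)^J$.

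Choose a generic subspace $H\subset F$ of codimension $\nu$. If a closed chamber meets $\ker\Psi$ in a cone of dimension at most $\nu$, then $H$ meets that cone only in zero. But $H\cap\ker\Psi$ has codimension at most $A+\nu$. By Fact 3(a) and the remark after it, the proportion of such chambers is at most $2\mathbf P(Q\le A+\nu)$, where $Q$ is a sum of $J$ independent copies of $\mathrm{cyc}_m-1$. Since $\mathbf EQ=(1+\varepsilon/2-o(1))A$, Chernoff's bound completes the step.

**Step 2: with probability $1-e^{-\Omega(A)}$, every $\mathcal S$ of nullity at least $\nu$ has rank at least $A-D$.** Any counterexample contains one of size at most $2A$: keep generators whose images form a basis of the image, and $\nu$ others. There are at most $A^{4A}$ sets of that size. Fix one, and put

$$K_a=\Big\{f\in F_{\mathcal S}:\sum_if_i(\xi_{i1})=\dots=\sum_if_i(\xi_{ia})\Big\}.$$

The dimension drops by at most one at each step of $K_1\supseteq\dots\supseteq K_A$, and the number of drops is the rank. A counterexample thus has at least $D$ steps with $K_a=K_{a-1}$ and $\dim K_{a-1}\ge\nu$.

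Condition on the levels of alternatives $1,\dots,a-1$. Let $\nu_i$ be the dimension of

$$\{f_i:f\in K_{a-1},\ f_{i+1}=\dots=f_J=0\},$$

so that $\sum_i\nu_i=\dim K_{a-1}$. Reveal $\xi_{1a},\dots,\xi_{Ja}$ in order. All functions in the displayed space are constant on the set of values of $\xi_{ia}$ that remain compatible with $K_a=K_{a-1}$. The sum-zero functions constant on a given set of $t\ge1$ levels form a space of dimension $m-t$. Hence at most $m-\nu_i$ values are compatible.

When $\dim K_{a-1}\ge\nu$, the conditional probability of no drop is therefore at most $\prod_i(1-\nu_i/m)\le e^{-\nu/m}$. The total failure probability is at most

$$A^{4A}\,2^A\,e^{-D\nu/m}=e^{-\Omega(A\ell^2)}.$$

**Step 3: finishing.** Take a relative interior point of $\mathcal C\cap\ker\Psi$. Let $\mathcal S$ be the set of generators having positive coefficient in it. The whole cone $\mathcal C\cap\ker\Psi$ lies in $F_{\mathcal S}$, so $\mathcal S$ has nullity greater than $\nu$, and hence rank at least $A-D$.

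Suppose $u\in\mathbb R^A$ has sum zero and nonnegative inner product with all prefix vectors of the first $J$ individuals. The vectors $\Psi\mathcal S$ have a strictly positive dependence, so $u$ is orthogonal to all of them. Thus $u$ lies in a subspace $U$ of dimension less than $D$, which is independent of the remaining individuals.

For each nonzero $u\in U$, at least half of all preferences give it a negative prefix sum. Indeed, if a preference and its reverse both give only nonnegative prefix sums, then $u=0$. Apply Fact 5 to the remaining $\Omega(A/\ell)$ individuals, with $q=1/2$, $v\le D$, $M=A$ and $\Delta=1$. Some nonzero $u\in U$ survives with probability at most $\exp(O(D\ell)-\Omega(A/\ell))$. If none survives, the prefix vectors positively span. ∎

**Theorem 2 (small populations).** Let $\Pi$ be a random profile.

(a) If $I=o(A)$, then w.h.p. $\dim\Pi=I-(1+o(1))I\ell/A+O(1)$.

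(b) If $I/A\to\rho\in(0,1)$, then w.h.p. $\dim\Pi=I-\Theta(\ell)$.

*Proof.* Form $g=\big\lfloor I/\lceil(1+\varepsilon)A/\ell\rceil\big\rfloor\le\ell$ disjoint groups of the size used in Lemma 2. W.h.p. the lemma applies to every group. This gives $g$ independent row dependences, so $\operatorname{mr}\Pi\le I-g$. Combine this with Lemma 1 and Corollary 1(c) or (d), letting $\varepsilon\to0$ for (a). ∎

### 3.3 How much can a large population save?

Now we need dependences among the columns. A random choice of $x\ell$ dependences suits all but a proportion $A^{-h(x)+o(1)}$ of preferences. We show that almost $A$ exceptional individuals can be accommodated without disturbing the others.

**Lemma 3.** Fix $x,\varepsilon\in(0,1)$ and put $k=\lfloor x\ell\rfloor$. If $I\le A^{1+h(x)-2\varepsilon}$, then w.h.p. $\operatorname{mr}\Pi\le A-k$.

*Proof.* Given $y_1,\dots,y_A\in\mathbb R^k$ and an individual, let $S_j$ be the sum of $y_a$ over that individual's top $j$ alternatives. Call the individual *balanced* if $S_1,\dots,S_{A-1},\pm S_A$ positively span $\mathbb R^k$.

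In that case, $\sum_jg_jS_j=0$ for some $g_1,\dots,g_{A-1}>0$ and real $g_A$. Giving the $j$th alternative the score $g_j+\dots+g_A$ produces a correctly ordered row $v$ with $\sum_av_ay_a=0$. The $y_a$ span $\mathbb R^k$, so it suffices to balance everyone.

Start with independent standard Gaussian vectors, independent of $\Pi$, and subtract their mean to obtain the $y_a$. Put $s_j=\sqrt{\min\{j,A-j\}}$ and $j_0=\lceil\ell^8\rceil$. Call an individual *weak* if some unit vector $u$ satisfies

$$\langle u,S_j\rangle\le s_j/\ell\qquad\text{for all }j_0\le j\le A-j_0.$$

**Step 1: w.h.p. at most $A^{1-\varepsilon}$ individuals are weak.** List the $y_a$ in one individual's order as the rows of a matrix $Y$. This matrix is standard Gaussian on the space of $A\times k$ matrices with zero column sums.

Let $F_1$ be the event that some $u\ne0$ has $\langle u,S_j\rangle\le0$ for all $j$. Let $F_2$ be the same event with $j$ restricted to $[j_0,A-j_0]$. By Fact 1, each matrix in $F_2$ can be moved into $F_1$ by cyclically shifting its first $j_0$ rows and its last $j_0$ rows. Fact 3(b) and (1) give

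$$\mathbf P(F_2)\le j_0^2\,\mathbf P(F_1)\le A^{-h(x)+o(1)}.$$

If $u$ witnesses weakness, some coordinate has $|u_c|\ge k^{-1/2}$. Subtracting $\operatorname{sign}(u_c)\sqrt k\,(s_j-s_{j-1})/\ell$ from $Y_{jc}$, for every $j$, moves $Y$ into $F_2$. There are only $2k$ such translations. Each has zero column sums and squared norm at most $2k(1+\ell)/\ell^2\le3$.

For each such translation $b$ and each $\eta\in(0,1)$, Hölder's inequality applied to the Gaussian density ratio gives

$$\mathbf P(Y+b\in F_2)\le\mathbf P(F_2)^{1-\eta}e^{3/(2\eta)}.$$

Taking $\eta=\ell^{-1/2}$ shows that an individual is weak with probability at most $A^{-h(x)+o(1)}$. Markov's inequality completes the step.

**Step 2: balancing the weak individuals.** Put $t=2k+2$. Call a set of at most $A^{1-\varepsilon}$ individuals *repairable* if it can be ordered so that each member's top-$t$ list contains $k+1$ alternatives absent from all earlier members' lists. We claim that w.h.p. every set of at most this size is repairable.

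Reveal the $tn$ list entries of $n\le A^{1-\varepsilon}$ fixed individuals one by one. Each repeats an earlier entry with conditional probability at most $2tA^{-\varepsilon}$. The probability that some such set has at least $tn/4$ repeats is at most

$$\sum_{n\ge1}\Big(I\,2^t(2tA^{-\varepsilon})^{t/4}\Big)^n=o(1).$$

With fewer repeats, more than $tn/2$ entries occur only once, so some member has $k+1$ of them. Put that member last and continue by induction. This proves the claim.

Given a repairable set, we redefine $y_a$ on the union of its lists by a fixed deterministic rule. Process the members in order. Choose the vectors of each member's new alternatives so that the partial sums at $k+1$ of their positions positively span $\mathbb R^k$. Finally, scale all redefined vectors by a common positive factor so that their norms are at most one. Every member is now balanced. Apply this procedure to the weak individuals.

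**Step 3: the other individuals are also balanced.** W.h.p. all original vectors have norm at most $\ell-1$. For each $i$, let $(\delta^{(i)}_a)_a$ be the change made by applying Step 2 to the weak individuals *other than $i$*. Set it to zero if that set is not repairable or the norm bound fails. This change is independent of $>_i$. On the events above, it equals the actual change whenever $i$ is not weak.

At most $tA^{1-\varepsilon}$ of the $\delta^{(i)}_a$ are nonzero, and each has norm at most $\ell$. After subtracting their mean, each coordinate is bounded by $2\ell$ and has mean square at most $A^{-\varepsilon/2}$.

Let $\Delta_j$ be the sum of these centred changes over $i$'s top $j$ alternatives. It is also minus their sum over the bottom $A-j$. Bernstein's inequality holds for sampling without replacement [10]. Apply it to each coordinate and take a union bound over $i$ and $j$. W.h.p., for all $i$ and all $j_0\le j\le A-j_0$,

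$$\|\Delta_j\|=O\big(s_jA^{-\varepsilon/4}\ell+\ell^{5/2}\big)<s_j/\ell,$$

where we used $s_j\ge\ell^4$.

If $i$ is not weak, every unit vector therefore has positive inner product with some $S_j+\Delta_j$. In terms of the new partial sums, this vector is $S'_j-(j/A)S'_A$. Hence $i$ is balanced. ∎

The next lemma shows that substantially more than $A$ exceptions cannot be accommodated.

**Lemma 4.** Let $1\le k\le A-2$ and $q=\mathbf P(\mathrm{cyc}_A\le k)$. If $qI\ge8$, then

$$\mathbf P(\dim\Pi\le A-1-k)\le2\,(50IkA^k)^{(A+1)k}\,2^{-qI/2}.$$

*Proof.* Put $d=A-1-k$. Since preferences are strict, we may perturb a model so that its alternatives affinely span $\mathbb R^d$. The vectors $(c-\|x^a-w\|^2)_a$, for $c\in\mathbb R$ and $w\in\mathbb R^d$, then form an affine subspace

$$\Big\{v\in\mathbb R^A:\sum_av_ay_a=b\Big\},$$

where the $y_a$ span $\mathbb R^k$ and sum to zero.

A preference is representable exactly when $b$ is a strictly positive combination of its partial sums $S_1,\dots,S_{A-1}$. This depends only on the oriented matroid of $(S_1,\dots,S_{A-1},b)$, and hence only on the signs of its at most $A^k$ maximal minors. These have degree $k$ in the $(A+1)k$ coordinates of $(y,b)$.

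By Fact 4, each $(y,b)$ arising from a model excludes a proportion at least $q$ of preferences. Apply Fact 5 to the excluded sets. ∎

**Theorem 3 (large populations).** Let $\Pi$ be a random profile.

(a) If $I/A\to\rho\in(1,\infty)$, then w.h.p. $\dim\Pi=A-\Theta(\ell)$.

(b) If $I/A\to\infty$ and $I=A^{\gamma+o(1)}$ with $1\le\gamma\le2$, then w.h.p. $\dim\Pi=A-(x_\gamma+o(1))\ell$.

(c) If $I\ge10A^2\ell$, then w.h.p. $\dim\Pi=A-1$.

*Proof.* Part (a) follows from Lemmas 1 and 3 and Corollary 1(c).

For (b), any fixed $0<x<x_\gamma$ has $h(x)>\gamma-1$, so Lemmas 1 and 3 give $\dim\Pi\le A-\lfloor x\ell\rfloor$. When $\gamma=2$, the required upper bound is trivial.

The lower bound for $\gamma=1$ follows from Corollary 1(d). For $\gamma>1$, fix $x_\gamma<x<1$ and put $k=\lceil x\ell\rceil$. By (1), $qI\ge A^{1+\delta}$ for some fixed $\delta>0$. The bound in Lemma 4 is then $\exp(O(A\ell^3)-\Omega(A^{1+\delta}))=o(1)$.

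For (c), discard all but $\lceil10A^2\ell\rceil$ individuals and apply Lemma 4 with $k=1$ and $q=1/A$. The logarithm of the bound is $(3-5\ln2+o(1))A\ell\to-\infty$. ∎

## 4 Conclusions

For large $I$ and $A$, the worst case of Bogomolnaia and Laslier is also the typical case, to first order. When $I/A$ stays away from one, optimising over all embeddings saves only $O(\ln A)$ dimensions. We have found the leading constant of this saving for $A/\ln A\ll I\ll A$ and for $A\ll I\le A^{2-\Omega(1)}$.

### 4.1 Implications

Theorem 1 is easy to evaluate at realistic sizes. Thorburn, Polukarov and Ventre mention platforms with $I=10^9$ users and $A=10^{11}$ items. At that size, a random profile is very unlikely to contain a circulant pathology of size $22$, so circulants cannot exclude even $d=20$. Corollary 1(a) with $k=7$ shows that all but a proportion $e^{-10^{10}}$ of these profiles need at least $10^9-7$ dimensions.

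These statements concern exact representation of uniformly random preferences. They imply that an exact fit in substantially fewer than $\min\{I,A\}$ dimensions is strong evidence of structure in the data.

### 4.2 Future Work

We do not claim that the exponent $2/3$ in Corollary 1(b) is optimal when $I/A\to1$. Theorem 3 places the onset of full dimension between $A^{2-o(1)}$ and $10A^2\ln A$ individuals, and we leave its exact order open. Finally, the charging argument counts all profiles equally. A weighted version might give bounds for non-uniform distributions of preferences.
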